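# STRONG THRESHOLDS OF SYMMETRIC I.I.D. NULL-SPACES: AN EXACT LAW FOR NON-NEGATIVE UNIQUENESS AND A COUNTEREXAMPLE FOR $\ell_1$ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $m=\alpha n$ linear measurements of a non-negative vector of length $n$. The null-space of the measurement matrix has a basis whose entries are independent copies of a symmetric random variable $\xi$ with finite, non-zero variance. We determine, for every $\alpha$, how the law of $\xi$ affects the strong threshold for uniqueness of the non-negative solution. This threshold, which is positive for $\alpha>1/2$, is the smaller of the Gaussian threshold and $\frac12(1-\max\{P(\xi=0),P(\xi=\xi')\})$, where $\xi'$ is an independent copy of $\xi$. Laws without atoms therefore have exactly the Gaussian threshold, and the Bernoulli law has the Gaussian threshold cut off at $1/4$. A corresponding formula holds, up to $o(n)$ coordinates, for every prescribed family of supports. The key step is a reflection argument showing that a few large coefficients cannot help the remaining ones to build a harmful null vector. We also prove that the analogous law for non-negative $\ell_1$ optimization is false. For each sufficiently small $\alpha$, some symmetric law with a bounded density has a strictly smaller strong threshold than the Gaussian law.

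**Index Terms:** compressed sensing, non-negative signals, strong threshold, universality, $\ell_1$-optimization

## 1. INTRODUCTION

We study the recovery of a non-negative vector $\mathbf x\in\mathbf R^n$ from

$$A\mathbf x=\mathbf y, \tag{1}$$

where $A$ is an $m\times n$ matrix and $m=\lfloor\alpha n\rfloor$. Two decoders are standard. The first uses only the sign constraint:

$$\text{find }\ \mathbf x\ge0\ \text{ such that }\ A\mathbf x=\mathbf y. \tag{2}$$

The second is $\ell_1$ optimization:

$$\min\|\mathbf x\|_1\quad\text{subject to}\quad A\mathbf x=\mathbf y,\ \ \mathbf x\ge0. \tag{3}$$

A decoder *recovers* $\mathbf x$ if $\mathbf x$ is its only solution. Recovery by (2) implies recovery by (3). The *strong threshold* of a decoder is the supremum of those $\beta$ for which, with probability tending to one, it recovers all non-negative vectors with at most $\beta n$ non-zero entries. The *weak threshold* concerns one fixed vector.

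Both decoders depend on $A$ only through its null-space. Following Stojnic [20], we let this space be the range of an $n\times d$ matrix $Z$, $d=n-m$, with i.i.d. entries. Gaussian and Bernoulli entries are treated in [20] by a union bound over extreme rays, and the resulting estimates differ. This leaves open whether the thresholds themselves depend on the distribution, and if so, how.

Universality is well understood for weak thresholds [1, 2, 17]. For (2), Donoho and Tanner [6] showed that all sign-symmetric null-spaces in general position have the same expected number of recoverable supports. That determines the weak threshold, but gives only a lower bound on the strong one. Lower bounds on the Gaussian strong threshold of (3) are in [4, 5, 21].

The strong threshold is the value of a non-convex problem. For (2), it is the least fraction of violated constraints in the spherical perceptron [8], whose Gaussian free energy was recently determined in [16] (see also [23]). Universality theorems for such problems apply to coefficient vectors without large entries [14, 15]. In our problem large entries cannot be excluded, and they sometimes change the answer.

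We settle the question for (2). Let the entries of $Z$ be copies of a symmetric variable $\xi$ with finite, non-zero variance. Let $\xi'$ be an independent copy, and put

$$q=\tfrac12\big(1-\max\{P(\xi=0),\,P(\xi=\xi')\}\big). \tag{4}$$

We prove that for every $\alpha\in(0,1)$,

$$\text{strong threshold of (2)}=\min\{\text{Gaussian strong threshold of (2)},\ q\}. \tag{5}$$

Both sides vanish for $\alpha\le1/2$ and are positive for $\alpha>1/2$. Formula (5) is a special case of Theorem 2, which covers an arbitrary family of supports with an error of $o(n)$ coordinates.

For (3) the situation is different. Theorem 4 shows that at small $\alpha$ its strong threshold is not universal even among symmetric laws with bounded densities. We determine the strong threshold of (3) only when the minimum in (5) equals $q$.

## 2. NULL-SPACE CHARACTERIZATIONS

For $\mathbf w\in\mathbf R^n$ let $N(\mathbf w)=\{i:\mathbf w_i<0\}$. A scalar added to a vector is added to every coordinate. Fix a non-empty family $\mathcal K$ of subsets of $\{1,\dots,n\}$, the allowed supports. Define

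$$\rho(S)=\min_{K\in\mathcal K}|S\setminus K|,\qquad \rho(\mathbf w)=\rho(N(\mathbf w)),\qquad D(Z)=\min_{\mathbf v\ne0}\rho(Z\mathbf v). \tag{6}$$

The function $\rho$ is integer-valued and satisfies

$$\rho(S)\le\rho(S')+|S\setminus S'|. \tag{7}$$

Ordinary sparsity corresponds to $\mathcal K=\{\emptyset\}$, for which $\rho(S)=|S|$. Other choices describe partially known supports, block sparsity or tree sparsity. The following characterization is standard (compare [6, 20]).

**Theorem 1 (Non-negative $\mathbf x$)** *Let the columns of $Z$ be a basis of the null-space of $A$.*

*(a) Decoder (2) recovers every $\mathbf x\ge0$ with $\rho(\operatorname{supp}\mathbf x)\le j$ if and only if $D(Z)>j$.*

*(b) If $\mathbf w\neq0$ is in the null-space and $\sum_i\mathbf w_i\le0$, then (3) fails to recover some $\mathbf x\ge 0$ with support $N(\mathbf w)$.*

**Proof 1** If $\mathbf x'\ne\mathbf x$ is another non-negative solution, then $\mathbf x'-\mathbf x$ is a null vector with $N(\mathbf x'-\mathbf x)\subset\operatorname{supp}\mathbf x$. Conversely, the positive and negative parts $\mathbf w^\pm$ of a null vector $\mathbf w\neq 0$ are distinct non-negative vectors with the same measurements. The support of $\mathbf w^-$ is $N(\mathbf w)$, and $\|\mathbf w^+\|_1-\|\mathbf w^-\|_1=\sum_i\mathbf w_i$. ■

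## 3. PROBABILISTIC ANALYSIS

We first prove three facts about Gaussian null-spaces. We then compare general null-spaces with Gaussian ones, specialize to strong thresholds, and finally turn to (3).

We normalize $E\xi^2=1$. The matrix $G$ is $n\times d$ with i.i.d. $\mathcal N(0,1)$ entries, and $Z_i,G_i$ denote rows. We write w.h.p. for "with probability tending to one as $n\to\infty$". In Sections 3.1 and 3.2 all estimates are uniform in $\mathcal K$ and in the ratio $d/n\in(0,1)$.

Two standard tools are used throughout. First, suppose that $X$ is a function of $n$ independent variables and changes by at most $1$ when one of them changes. Then [13]

$$P(|X-EX|>\epsilon n)\le2e^{-2\epsilon^2n}. \tag{8}$$

By (7), this applies to $D(Z)$ as a function of the rows.

Second, let $\Lambda(Z)=\max_{\|\mathbf v\|_2=1}\|Z\mathbf v\|_1$. Symmetrization and contraction [11] give $E\Lambda(Z)\le n+2\sqrt{nd}$. Hence, for all $\mathbf u$ and $s>0$,

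$$|\{i:|Z_i\mathbf u|\ge s\}|\le\Lambda(Z)\|\mathbf u\|_2/s,\qquad E\Lambda(Z)\le3n. \tag{9}$$

If the entries are Gaussian or bounded and $\alpha$ is fixed, then w.h.p. $\|Z\|\le3\sqrt n$ [9], and so $\Lambda(Z)\le3n$.

### 3.1. Gaussian null-space

The first lemma is a Gaussian version of the fact that the outer shell of a convex body is larger than its inner shell.

**Lemma 1** *Let $S$ be a finite non-empty set of unit vectors, let $\mathbf g$ be standard Gaussian, and put $F(s)=P(\mathbf g\cdot\mathbf v<s\text{ for all }\mathbf v\in S)$. For $t,h\ge0$,*

$$F(-t+h)+F(-t-h)\ge2F(-t).$$

**Proof** Let $C_s=\{\mathbf z:\mathbf z\cdot\mathbf v<s\text{ for all }\mathbf v\in S\}$. For $\mathbf z\in C_{-t}\setminus C_{-t-h}$, let $\mathbf v\in S$ maximize $\mathbf z\cdot\mathbf v$, with ties broken in a fixed order. Put

$$s=-t-\mathbf z\cdot\mathbf v\in(0,h],\qquad \mathbf p=\mathbf z+s\mathbf v,\qquad T\mathbf z=\mathbf z+2s\mathbf v.$$

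Every $\mathbf u\in S$ satisfies $\mathbf p\cdot\mathbf u\le\mathbf z\cdot\mathbf v+s=-t$, with equality for $\mathbf u=\mathbf v$. So $\mathbf p$ is the point of $\overline{C_{-t}}$ nearest to $T\mathbf z$. Thus $T\mathbf z$ determines $\mathbf z=2\mathbf p-T\mathbf z$, and $T$ is injective. Also $T\mathbf z\in\overline{C_{-t+h}}\setminus C_{-t}$.

The map $T$ is a reflection on each of finitely many pieces, so it preserves Lebesgue measure. It does not decrease the Gaussian density, because $\|T\mathbf z\|_2^2=\|\mathbf z\|_2^2-4st$. Therefore $F(-t+h)-F(-t)\ge F(-t)-F(-t-h)$. ■

It follows that a symmetric random shift does not help in the search for a vector with few negative entries. This is the central step of the paper.

**Lemma 2** *Let $\mathcal U$ be a finite non-empty set of unit vectors and let $t\ge0$. Let $\mathbf h\in\mathbf R^n$ have independent symmetric entries and be independent of $G$. Then*

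$$E\min_{\mathbf v\in\mathcal U}\rho(G\mathbf v+\mathbf h+t)\ \ge\ E\min_{\mathbf v\in\mathcal U}\rho(G\mathbf v+t).$$

**Proof** It suffices to show that replacing one entry $\mathbf h_i$ by zero does not increase the left side. Condition on everything except $G_i$ and the sign of $\mathbf h_i$. Put $S_{\mathbf v}=N(G\mathbf v+\mathbf h+t)\setminus\{i\}$. Let $\mu=\min_{\mathbf v}\rho(S_{\mathbf v})$, and let $S$ be the set of minimizers.

By (7) and integrality, the minimum in the lemma is $\mu$ or $\mu+1$. If $\rho(S_{\mathbf v}\cup\{i\})=\mu$ for some $\mathbf v\in S$, it equals $\mu$ regardless of $G_i$ and $\mathbf h_i$. Otherwise it equals $\mu+1$ exactly when $G_i\mathbf v+\mathbf h_i+t<0$ for all $\mathbf v\in S$. By Lemma 1, this event has probability

$$\tfrac12\big(F(-t-|\mathbf h_i|)+F(-t+|\mathbf h_i|)\big)\ge F(-t),$$

and $F(-t)$ is its probability when $\mathbf h_i=0$. ■

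Next we show that small violations can be turned into a positive margin.

**Lemma 3** *For each $\epsilon\in(0,1)$ there is $t\in(0,1)$ such that w.h.p. the following holds. For every unit vector $\mathbf v$ there is a unit vector $\mathbf v'$ with*

$$\|\mathbf v'-\mathbf v\|_2\le\epsilon,\qquad |N(G\mathbf v'-t)\setminus N(G\mathbf v+t)|\le4\epsilon n.$$

**Proof** Put $\ell=\lceil\epsilon n\rceil$, $c=100^{-1/\epsilon}$ and $t=\epsilon c^2/18$. Consider a standard Gaussian $n_1\times n_2$ matrix with $n_1=n_2+\ell\le n$. Suppose its norm is at most $3\sqrt n$ and its least singular value is below $c\sqrt n$. Then some point of a fixed $(c/3)$-net of the sphere has an image of length at most $2c\sqrt n$. We bound the Gaussian measure of a ball by its volume times the maximal density. The event then has probability at most

$$(7/c)^{n_2}(2c)^{n_1}(en/n_1)^{n_1/2}\le(14\sqrt e)^n\,100^{-n}.$$

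This bound survives a union over $2^n$ sets of rows. So w.h.p. $\|G\|\le3\sqrt n$, and every submatrix consisting of $d+\ell$ rows or of $d-\ell$ rows has least singular value at least $c\sqrt n$. (A condition is void if no such submatrix exists.)

On this event, every unit vector $\mathbf v$ satisfies

$$|S|<d+\ell,\qquad\text{where } S=\{i:|G_i\mathbf v|<c\}. \tag{10}$$

Choose $S'\subset S$ with $|S'|\le(d-\ell)_+$ and $|S\setminus S'|\le2\ell$. There is $\mathbf u$ with $G_i\mathbf u=3t$ for $i\in S'$ and $\|\mathbf u\|_2\le3t/c\le\epsilon/6$. At most $324t^2n/c^4\le\epsilon n$ indices satisfy $|G_i\mathbf u|>c/2$. Discard these indices and those in $S\setminus S'$. For large $n$ we have discarded at most $4\epsilon n$ indices.

Let $i$ be a remaining index with $G_i\mathbf v\ge-t$. Either $i\in S'$ or $G_i\mathbf v\ge c$, and in both cases $G_i(\mathbf v+\mathbf u)\ge2t$. Take $\mathbf v'=(\mathbf v+\mathbf u)/\|\mathbf v+\mathbf u\|_2$. ■

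For real $s$ let $D_s(G)=\min_{\|\mathbf v\|_2=1}\rho(G\mathbf v+s)$. With $t$ as in Lemma 3 and $n$ large, (7) gives

$$ED_t(G)\le ED(G)\le ED_{-t}(G)\le ED_t(G)+5\epsilon n. \tag{11}$$

### 3.2. General symmetric null-space

Call a unit vector *$\eta$-flat* if its entries are at most $\eta$ in modulus. On flat vectors $Z$ behaves like $G$. The proof uses row-by-row replacement, as in [14, 15].

**Lemma 4** *Given the law of $\xi$ and $C_1,C_2,\epsilon>0$, there is $\eta>0$ with the following property. Let $f:\mathbf R^n\to\mathbf R$ be Borel, with total variation at most $C_1$ in each coordinate when the others are fixed. Let $\mathcal U$ be a non-empty set of at most $e^{C_2n}$ vectors, all $\eta$-flat. Then*

$$\Big|E\min_{\mathbf v\in\mathcal U}f(Z\mathbf v)-E\min_{\mathbf v\in\mathcal U}f(G\mathbf v)\Big|\le\epsilon n.$$

**Proof** Let $b=4C_2/\epsilon$. The minimum is within $\epsilon n/4$ of $\Phi(Z)=-b^{-1}\log\sum_{\mathbf v}e^{-bf(Z\mathbf v)}$. It suffices to show that making one row Gaussian changes $E\Phi$ by at most $\epsilon/2$, whatever the other rows are.

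As a function of that row $\mathbf z$,

$$\Phi=\text{const}-b^{-1}\log\sum_{\mathbf v}\pi_{\mathbf v}\psi_{\mathbf v}(\mathbf z\cdot\mathbf v).$$

Here $\pi$ is a probability vector. Each $\psi_{\mathbf v}$ takes values in $[e^{-bC_1},e^{bC_1}]$ and has variation at most $bC_1e^{bC_1}$. Approximate $b^{-1}\log$ on this interval by a polynomial, to within $\epsilon/8$, and expand the powers. Each $\psi_{\mathbf v}$ is a signed mixture, of bounded total mass, of a constant and indicators of half-lines. So it remains to show, for each fixed $r$, that

$$P(Z_1\mathbf v^l\in I_l,\ l\le r)-P(G_1\mathbf v^l\in I_l,\ l\le r)\to0\quad\text{as }\eta\to0,$$

uniformly over $\eta$-flat vectors $\mathbf v^l$ and half-lines $I_l$.

If this fails along a sequence, pass to a subsequence on which the Gram matrices converge and the endpoints converge in $[-\infty,\infty]$. By the Lindeberg–Feller theorem, both random vectors converge in law to the same Gaussian vector. Its coordinates have variance one, so it gives no mass to the boundary of the limiting box. This is a contradiction. ■

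Let $R_p$ contain each index independently with probability $p$, and put $\bar\rho(p)=E\rho(R_p)$. By (7), $\bar\rho$ is non-decreasing and $n$-Lipschitz. We claim that

$$\min_{\mathbf v\ne0}P(Z_1\mathbf v<0)=q\qquad(d\ge2). \tag{12}$$

If $\mathbf v$ has one non-zero entry, then $P(Z_1\mathbf v=0)=P(\xi=0)$. If it has more, condition on all but two of the corresponding terms. The Cauchy–Schwarz inequality then gives $P(Z_1\mathbf v=0)\le\sum_xP(\xi=x)^2=P(\xi=\xi')$. Now (12) follows by symmetry. The minimum is attained at $\mathbf v_0=\mathbf e_1$ or at $\mathbf v_0=\mathbf e_1-\mathbf e_2$.

Vectors with boundedly many non-zero entries can be handled by the device of [20], which is to condition on the rows that determine the vector. For $M\ge0$ and independent copies $\xi_j$ of $\xi$, define

$$p(s,M)=\inf\{P(a_1\xi_1+\dots+a_s\xi_s<-M):\ |a_1|,\dots,|a_s|\ge1\}.$$

**Lemma 5** *Fix $r$, $M\ge 0$ and $\epsilon>0$. W.h.p. the following holds for all $1\le s\le r$. Every $\mathbf a\in\mathbf R^d$ with exactly $s$ non-zero entries, each of modulus at least one, satisfies*

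$$\rho(Z\mathbf a+M)\ge\bar\rho(p(s,M))-\epsilon n.$$

**Proof** Let $\mathbf a$ have support $J$ and signs $\sigma_j$. Let $\mathbf a'\in\mathbf R^J$ be the point of least norm satisfying

$$\sigma_j\mathbf a'_j\ge1\ \ (j\in J),\qquad Z_i\mathbf a'\ge-M\ \ (i\notin N(Z\mathbf a+M)).$$

These constraints hold for $\mathbf a$, and they imply $\rho(Z\mathbf a'+M)\le\rho(Z\mathbf a+M)$. The point $\mathbf a'$ is the least-norm solution of its active constraints taken as equations, and hence of at most $r$ of them.

There are $O(n^{2r})$ choices of $J$, the signs and these constraints. Each choice defines a candidate $\mathbf a'$ that depends on at most $r$ rows. Condition on those rows, and discard the candidate unless $|\mathbf a'_j|\ge1$ on $J$. Every other index lies in $N(Z\mathbf a'+M)$ independently with probability at least $p(s,M)$. Thus $\rho(Z\mathbf a'+M)$ stochastically dominates $\rho(R_{p(s,M)})-r$. Apply (8) and a union bound. ■

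We now estimate $ED(Z)$. Fix $\epsilon\in(0,1/2)$ and choose constants in the following order.

- Take $t$ from Lemma 3 and put $\theta=\epsilon t/2$. Every subset of the unit sphere contains a $\theta$-net of itself with at most $(1+2/\theta)^n$ points.
- Take $\eta$ from Lemma 4, with $C_1=1$ and $C_2=\log(1+2/\theta)$.
- Put $M=1/(\epsilon\eta)$.
- Take $r$ so large that $p(r,M)\ge\frac12-\epsilon$.

The last choice is possible by the Kolmogorov–Rogozin inequality [18]. It bounds $P(|\sum_{j\le r}a_j\xi_j|\le M)$ by $C_\xi(1+M)/\sqrt r$ when all $|a_j|\ge1$. Assume that $d$ is large in terms of these constants.

**Upper bound.** The vector $\mathbf v_0$ gives $ED(Z)\le\bar\rho(q)$.

Next, let $\mathcal U$ be a $\theta$-net of the $\eta$-flat vectors. Multiplying $G$ on the right by an independent uniform orthogonal matrix, we may assume that $D_{-t}(G)$ is attained at a uniformly distributed unit vector $\mathbf v^*$. It is $\eta$-flat with probability at least $1-\epsilon$. In that case (7) and (9) show that its nearest net point $\mathbf v$ satisfies $\rho(G\mathbf v)\le D_{-t}(G)+\epsilon\Lambda(G)$. By (11),

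$$E\min_{\mathbf v\in\mathcal U}\rho(G\mathbf v)\le ED(G)+9\epsilon n.$$

Lemma 4 now gives

$$ED(Z)\le\min\{ED(G),\bar\rho(q)\}+10\epsilon n. \tag{13}$$

**Lower bound.** We split each $\mathbf v\ne0$ into a head and a tail, as is done for threshold functions in [19]. Let $J$ index $r$ entries of largest modulus. Write $\mathbf v=\mathbf a+\mathbf u$, with $\mathbf a$ supported on $J$ and $\mathbf u$ supported off $J$. Positive rescaling of $\mathbf v$ does not change $\rho(Z\mathbf v)$. Each of the following three estimates holds w.h.p. simultaneously for all $\mathbf v$ in the case considered.

*Case 1: $\mathbf u=0$.* Rescale $\mathbf v$ so that Lemma 5 applies with $M=0$. By (12),

$$\rho(Z\mathbf v)\ge\bar\rho(q)-\epsilon n. \tag{14}$$

*Case 2: $\|\mathbf u\|_\infty>\eta\|\mathbf u\|_2$.* Rescale so that $\|\mathbf u\|_\infty=1$. Then $|\mathbf a_j|\ge1$ on $J$ and $\|\mathbf u\|_2<1/\eta$. Every index in $N(Z\mathbf a+M)\setminus N(Z\mathbf v)$ has $Z_i\mathbf u>M$. By (9) there are at most $\epsilon\Lambda(Z)$ such indices. Lemma 5 gives

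$$\rho(Z\mathbf v)\ge\bar\rho(1/2)-2\epsilon n-\epsilon\Lambda(Z). \tag{15}$$

*Case 3: $\mathbf u\ne0$ and $\|\mathbf u\|_\infty\le\eta\|\mathbf u\|_2$.* Rescale so that $\|\mathbf u\|_2=1$. Let $\mathcal U_J$ be a $\theta$-net of the $\eta$-flat vectors supported off $J$. Let $Q$ clip a number to $[-1/\epsilon,1/\epsilon]$ and then round it toward zero to a multiple of $t/2$. The function $Q$ is odd, and we apply it coordinatewise. Put

$$X_J=\min_{\mathbf a\in\mathbf R^J}\ \min_{\mathbf u'\in\mathcal U_J}\rho\big(Z\mathbf u'+Q(Z\mathbf a)+t\big).$$

Let $\mathbf u'$ be the net point nearest to $\mathbf u$. If $Z_i\mathbf v\ge0$, $|Z_i\mathbf u|<1/\epsilon$ and $|Z_i(\mathbf u-\mathbf u')|<t/2$, then $Z_i\mathbf u'+Q(Z_i\mathbf a)+t\ge0$. So (7) and (9) give

$$\rho(Z\mathbf v)\ge X_J-2\epsilon\Lambda(Z).$$

To bound $X_J$, fix $J$. By symmetry we may write the restriction of $Z_i$ to $J$ as $\sigma_iY_i$. Here the $\sigma_i$ are independent fair signs, independent of the $Y_i$ and of the other columns. Condition on the $Y_i$. As $\mathbf a$ varies, the vector $(Q(Y_i\mathbf a))_i$ is constant on the faces of an arrangement of $O(n)$ hyperplanes in $\mathbf R^r$. It therefore takes $O(n^r)$ values.

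For each such value $(y_i)_i$ we have $Q(Z\mathbf a)=\mathbf h$, where $\mathbf h_i=\sigma_iy_i$. Apply Lemma 4 conditionally on $\mathbf h$, then Lemma 2, then (11):

$$\begin{aligned}
E\min_{\mathbf u'\in\mathcal U_J}\rho(Z\mathbf u'+\mathbf h+t)&\ge E\min_{\mathbf u'\in\mathcal U_J}\rho(G\mathbf u'+\mathbf h+t)-\epsilon n\\
&\ge ED_t(G)-\epsilon n\ \ge\ ED(G)-6\epsilon n.
\end{aligned}$$

The minimum on the left obeys (8). A union bound over the $O(n^r)$ values and the at most $n^r$ sets $J$ shows that w.h.p. $X_J\ge ED(G)-7\epsilon n$ for all $J$. Hence

$$\rho(Z\mathbf v)\ge ED(G)-7\epsilon n-2\epsilon\Lambda(Z). \tag{16}$$

Combine (14)–(16), use $q\le1/2$, and take expectations. For large $n$,

$$ED(Z)\ge\min\{ED(G),\bar\rho(q)\}-14\epsilon n. \tag{17}$$

**Theorem 2 (Every support family, Symmetric null-space)** *Let $\xi$ be symmetric with finite, non-zero variance, and let $q$ be given by (4). For each $\epsilon>0$ there is $d_0$, depending only on $\epsilon$ and the law of $\xi$, such that for all $n>d\ge d_0$ and every non-empty deterministic family $\mathcal K$,*

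$$P\Big(\big|D(Z)-\min\{ED(G),\ E\rho(R_q)\}\big|>\epsilon n\Big)\le2e^{-\epsilon^2n/2}.$$

*If $\xi$ has no atoms, the minimum equals $ED(G)$.*

**Proof 2** Apply (13) and (17) with $\epsilon/28$ in place of $\epsilon$, and then (8). If $\xi$ has no atoms, then $q=1/2$, and $ED(G)\le E\rho(G\mathbf e_1)=\bar\rho(1/2)$. ■

So for decoder (2), and up to $o(n)$ coordinates, such a null-space acts like a Gaussian one together with a single extra vector whose entries are negative independently with probability $q$.

### 3.3. Strong thresholds and the Bernoulli null-space

Now take $\mathcal K=\{\emptyset\}$, fix $\alpha\in(0,1)$, and put $\gamma_n=ED(G)/n$. Let $k_+$ and $k_1$ be the largest sparsities up to which (2) and (3), respectively, recover all non-negative vectors. We set $k_+=-1$ if (2) fails even for $\mathbf x=0$.

**Theorem 3 (Strong threshold, Symmetric null-space)** *Let $\xi$ be as in Theorem 2 and let $\epsilon>0$. The following hold w.h.p.*

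*(a) $|k_+/n-\min\{\gamma_n,q\}|\le\epsilon$.*

*(b) $\min\{\gamma_n,q\}-\epsilon\le k_1/n\le q+\epsilon$.*

*(c) Let $\xi=\pm1$, so that $q=1/4$, and suppose that $\liminf\gamma_n>1/4$. Then exactly*

$$k_++1=\min_{j<j'}\ \min_{\sigma,\sigma'=\pm1}|\{i:Z_{ij}=\sigma,\ Z_{ij'}=\sigma'\}|.$$

**Proof 3** A fixed $j$-dimensional subspace contains a given column of $Z$ with probability at most $(\max_xP(\xi=x))^{n-j}$. So w.h.p. $Z$ has full rank, and then $k_+=D(Z)-1$ by Theorem 1. Part (a) follows from Theorem 2.

For (b), note that $k_1\ge k_+$. W.h.p. both vectors $\pm Z\mathbf v_0$ have $(q+o(1))n$ negative entries, and one of them has a non-positive sum. Apply Theorem 1(b).

For (c), we have $D(Z)\le(1/4+o(1))n$ and $\Lambda(Z)\le3n$ w.h.p. With a small enough $\epsilon$, (15) and (16) force every minimizer $\mathbf v$ into Case 1. Now $p(1,0)=1/2$. Also $p(s,0)\ge5/16$ for $s\ge3$, because a randomly signed sum of at least three non-zero numbers vanishes with probability at most $3/8$ [7]. By Lemma 5, $\mathbf v$ therefore has exactly two non-zero entries. The set $N(Z\mathbf v)$ contains every row in which both terms are negative. It contains no other row when the two entries have equal modulus. ■

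Both branches of the minimum occur. Write $H$ for the binary entropy in base $e$. Then

$$\limsup\gamma_n\le(\alpha-\tfrac12)_+,\qquad \liminf\gamma_n\ge\beta\ \text{ if }\ \beta<\tfrac12<\alpha\ \text{ and }\ H(\beta)+H(1-\alpha)<\log2.$$

For the first bound, Wendel's theorem [22] gives w.h.p. a vector $\mathbf v$ on which the first $\min\{n,(2-\epsilon)d\}$ rows of $G$ are positive. Each remaining row is negative on $\mathbf v$ with probability $1/2$.

For the second bound, general position implies that $D(G)$ is attained in an open orthant. The range of $G$ meets at most $2e^{nH(1-\alpha)}$ open orthants [3], and all $2^n$ orthants are equally likely to be met. A union bound over those with at most $\beta n$ negative signs gives the claim.

Thus, for (2), the Bernoulli and Gaussian strong thresholds agree until they reach $1/4$, after which the Bernoulli threshold is constant. The change occurs at some $\alpha\in[0.75,0.972]$. Part (b) also shows that [20, Theorem 4] needs a correction near $\alpha=1$, where its condition is met by $\beta=0.26$ and $\mu=1/2$. With $\pm1$ entries, a ray can lie on far more than $d-1$ of the hyperplanes $Z_i\mathbf v=0$.

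Our theorems do not require $\gamma_n$ to converge, but convergence follows from the Gaussian result of [16]. That result gives a variational formula for the limit of $d^{-1}E\log\int\exp(-b\sum_i\varphi(G_i\mathbf v))\,d\mathbf v$, where $\varphi$ is bounded and continuous, $b>0$, and $d\mathbf v$ is the uniform law on the sphere. Let $\varphi$ decrease linearly from $1$ to $0$ on $[-t,t]$ and be constant on either side. By (11), $E\min_{\mathbf v}\sum_i\varphi(G_i\mathbf v)$ is within $5\epsilon n$ of $ED(G)$. Integration over a cap of radius $1/b$ shows that it is within $O(nb^{-1}\log b)$ of $-b^{-1}$ times the expected logarithm. Now let $n\to\infty$, $b\to\infty$ and $\epsilon\to0$, in that order.

### 3.4. $\ell_1$ optimization

Decoder (3) adds the constraint $\sum_i\mathbf w_i\le0$, which couples the rows and so invalidates the proof of Lemma 2. We show that the conclusion fails as well.

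Suppose one column of $Z$ is very large on a set $F$ and very small elsewhere. Using that column costs about $|F|/2$ negative entries, but it frees all of $F$ from the sign constraint. For small $\alpha$ this trade is profitable. Put

$$L=\log(1/\alpha),\qquad \kappa=\frac{\alpha n}{2L},\qquad z_0=\sqrt2-1.$$

**Lemma 6** *There are $c,\alpha_0>0$ such that the following holds for each fixed $\alpha<\alpha_0$. Let $A$ be a standard Gaussian $m\times n$ matrix with $m/n\to\alpha$. Let $F$ be a fixed set with $|F|/\kappa\to z_0^2$. Then w.h.p. $A$ has a null vector $\mathbf w\ne0$ with*

$$|N(\mathbf w)\setminus F|\le0.2795\,\kappa,\qquad\sum_i\mathbf w_i\le-c\|\mathbf w\|_1.$$

**Proof** Consider the recursion

$$z_{j+1}=\frac{z_j+s_j\tau}{\sqrt{(1-s_j\tau)^2+s_j^2\tau}},\qquad s_j=\frac{1+z_j}{z_j}. \tag{18}$$

For $z_j\in[z_0,2]$ it reads $z_{j+1}=z_j+\tau(1+z_j)^2/(2z_j)+O(\tau^2)$. The corresponding differential equation moves from $z_0$ to $1$ in time

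$$\int_{z_0}^1\frac{2z\,dz}{(1+z)^2}=1+\log2-\sqrt2=0.27893\ldots$$

So we can fix an integer $T$ such that $z_T>1$ when $\tau=0.2795/T$.

Choose $T+1$ disjoint blocks of $\lfloor n/(T+2)\rfloor$ columns outside $F$. Below, $\approx$ means that the ratio tends to one in probability as $n\to\infty$ and then $\alpha\to0$. Given one independent standard normal variable for each column of a block, the average of the largest $\lfloor\tau\kappa\rfloor$ is $\approx\sqrt{2L}$. The same is true of the average of the largest $m$.

We build a vector $\mathbf u\ge0$ greedily, in the manner of matching pursuit [12]. Track

$$W=\|\mathbf u\|_1/\kappa,\qquad R=\|A\mathbf u\|_2^2/(\kappa m).$$

Start with the indicator of $F$, so that $W/\sqrt R\approx z_0$. At step $j=0,\dots,T-1$, take a fresh block and select the $\lfloor\tau\kappa\rfloor$ columns with the smallest inner products with $A\mathbf u$. The component of their sum along $A\mathbf u$ is $\approx-\tau\kappa\sqrt{2L}\approx-\tau\sqrt{\kappa m}$. The orthogonal component is Gaussian, independent of the selection, and has squared length $\approx\tau\kappa m$.

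Give the selected coordinates of $\mathbf u$ the value $s_j\sqrt R$. The new values of $W$ and $R$ are

$$\approx W+s_j\tau\sqrt R\qquad\text{and}\qquad\approx R\big((1-s_j\tau)^2+s_j^2\tau\big).$$

Hence $W/\sqrt R$ follows (18). After $T$ steps,

$$\|A\mathbf u\|_2/\sqrt{2L}\approx\|\mathbf u\|_1/z_T.$$

Let $A^{(i)}$ be the columns of the last block, and let $g_i$ be independent standard normal variables. Gordon's min–max inequality [10] gives

$$E\min_{\|\mathbf y\|_2=1}\max_{|I|=m}\frac1m\sum_{i\in I}A^{(i)}\cdot\mathbf y\ \ge\ E\max_{|I|=m}\frac1m\sum_{i\in I}g_i-1\ \approx\ \sqrt{2L}.$$

The min–max is an $m^{-1/2}$-Lipschitz function of the columns, so it concentrates. The convex hull of these columns therefore contains a centred ball of radius $\approx\sqrt{2L}$.

Fix $c>0$ with $1/z_T<1-2c$. For small $\alpha$, w.h.p. there is $\mathbf u'\ge0$ supported on the last block with $A\mathbf u'=A\mathbf u$ and $\|\mathbf u'\|_1\le(1-2c)\|\mathbf u\|_1$. Take $\mathbf w=\mathbf u'-\mathbf u$. ■

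**Theorem 4 (Strong threshold of (3), Non-universality)** *For every sufficiently small fixed $\alpha>0$ there is a symmetric, compactly supported law with a bounded density for which the following holds. Let $k=\lfloor0.366\,\kappa\rfloor$. If the null-space basis is Gaussian, then w.h.p. (3) recovers every non-negative $k$-sparse vector. If the basis has i.i.d. entries with the given law, then w.h.p. (3) fails on some non-negative $k$-sparse vector.*

**Proof 4** By [4, 5], the Gaussian strong threshold of (3) is at least $(1-o(1))\alpha/(2eL)$ as $\alpha\to0$. Since $1/e>0.3678$, the first assertion follows.

*A Gaussian vector with a margin.* In this proof $G$ is $n\times(d-1)$. Its range is distributed as the null-space of a Gaussian matrix with $m+1$ rows. By (10), applied with $\epsilon=\alpha/2$, w.h.p. $\|G\mathbf v\|_1$ is at least a constant multiple of $n$ for all unit $\mathbf v$. So for $F$ as in Lemma 6 there is $c_1=c_1(\alpha)>0$ such that w.h.p. some unit $\mathbf v$ satisfies

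$$|N(G\mathbf v)\setminus F|\le0.2795\,\kappa,\qquad\sum_iG_i\mathbf v\le-4c_1n.$$

Fix $\epsilon>0$ with $\epsilon\le c_1/6$ and $11\epsilon n\le0.0005\,\kappa$. Take $t$ from Lemma 3 and put $\theta=\epsilon t/2$. Lemma 3 turns $\mathbf v$ into a vector $\mathbf v'$ with margin $t$. By rotation invariance we may take $\mathbf v'$ to be uniformly distributed. It is then w.h.p. $\eta$-flat for any fixed $\eta$.

Let $\mathcal U$ be a $\theta$-net of the $\eta$-flat vectors, and pass to the net point nearest to $\mathbf v'$. By (9) and $\Lambda(G)\le3n$, w.h.p. some $\mathbf v\in\mathcal U$ satisfies

$$|N(G\mathbf v-t/2)\setminus F|\le k':=0.2795\,\kappa+7\epsilon n,\qquad\sum_iG_i\mathbf v\le-3c_1n. \tag{19}$$

*The law.* With probability $z_0^2\kappa/n$, let $|\xi|$ be uniform on $[1/\epsilon,2/\epsilon]$. Otherwise let $|\xi|$ be uniform on $[0,t/2]$. Give $\xi$ an independent fair sign. This law does not depend on $n$.

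Let $\mathbf h$ be the first column of the basis, and let $Z'$ consist of the other columns rescaled to variance one. Put $F=\{i:|\mathbf h_i|\ge1/\epsilon\}$. W.h.p. we have $|F|=(z_0^2+o(1))\kappa$, the number of negative entries of $\mathbf h$ in $F$ is $(z_0^2/2+o(1))\kappa$, and $\sum_i\mathbf h_i=o(n)$. Condition on such an $\mathbf h$.

*Transfer to $Z'$.* Let $\chi$ clip a number to $[-36/c_1,36/c_1]$. If $\|\mathbf w\|_2\le3\sqrt n$, then $\sum_i|\mathbf w_i-\chi(\mathbf w_i)|\le c_1n/4$. Define

$$f(\mathbf w)=\big(|N(\mathbf w-t/2)\setminus F|-k'\big)_++\Big(\sum_i\chi(\mathbf w_i)+2c_1n\Big)_+.$$

This function is $O(n)$ and has variation at most $1+72/c_1$ in each coordinate. By (19), $\min_{\mathcal U}f(G\mathbf v)=0$ w.h.p., so this minimum has mean $o(n)$.

Choose $\eta$ from Lemma 4 with accuracy $\epsilon/2$. That lemma and a rescaled form of (8) show that w.h.p. $\min_{\mathcal U}f(Z'\mathbf v)\le\epsilon n$. Since $\|Z'\|\le3\sqrt n$ w.h.p., we obtain $\mathbf w=Z'\mathbf v$ with

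$$|N(\mathbf w-t/2)\setminus F|\le k'+\epsilon n,\qquad\sum_i\mathbf w_i\le-c_1n.$$

The null vector $\mathbf w+\mathbf h$ has a negative sum. Outside $F$, its negative entries lie in $N(\mathbf w-t/2)$. Inside $F$, a negative entry requires $\mathbf h_i<0$ or $\mathbf w_i<-1/\epsilon$. By (9), the latter happens at most $3\epsilon n$ times. Since $z_0^2/2<0.0858$,

$$|N(\mathbf w+\mathbf h)|\le(0.2795+0.0858)\,\kappa+11\epsilon n\le0.3658\,\kappa\le k$$

for large $n$. Theorem 1(b) completes the proof. ■

## 4. CONCLUSION

For recovery from non-negativity alone, a symmetric finite-variance law of the null-space entries affects the strong threshold only through the number $q$. It does so by cutting off the Gaussian threshold at that level. A corresponding formula holds for every family of supports, up to $o(n)$ coordinates.

For non-negative $\ell_1$ optimization at small $\alpha$, even laws without atoms can have different strong thresholds. The law in our counterexample depends on $\alpha$. We have not determined whether, for the Bernoulli law in particular, the strong threshold of (3) equals the Gaussian one cut off at $1/4$ for every $\alpha$.
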